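\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bI}{\boldsymbol{\mathcal I}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathrm{E}}
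\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\textbf{Optimal robust estimation for polytomous logistic regression
with two-stage sampling when contamination and intra-cluster correlation are
both unknown}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cluster sample, an unusual cluster may be an outlier or a product of
intra-cluster correlation. We determine what this ambiguity costs in
polytomous logistic regression. In each of $n$ clusters, $m$ out of $M$ units
are observed, the intra-cluster correlation is at most $\rho^2$, and a
fraction $\ep$ of the clusters is contaminated. Put
$\tau^2=\rho^2+(1-\rho^2)/M$. For a fixed number of categories, a bounded
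coefficient vector, a regular design with $k$ covariates, and small $\ep$ and
$(k+1)/n$, the minimax error has order
\[
\sqrt{(k+1)(\tau^2+1/m)/n}+\ep/\sqrt m+\min(\ep,\tau\sqrt\ep).
\]
We characterize, up to constants, all functions of $(\ep,\tau)$ that can bound
the error of a single estimator. We then obtain exact asymptotic answers when
$k$ is fixed, the covariates are bounded, the sampling error is negligible, and
$\ep$ and $\tau$ have known orders of magnitude with
$\ep\log(1/\ep)/m\ll\tau^2\ll\ep\ll1$. A bound $b$ on the standardized error of
a linear contrast is attainable if and only if
$b(\ep,\tau)+b(\ep',\tau')\ge\tau\sqrt{\ep'}+\tau'\sqrt\ep$ for any two pairs.
For the whole coefficient vector, the minimax error in the information norm is
$\tau\sqrt\ep$, with constant one. A single estimator attains it on a set of
pairs if and only if no pair in the set has more contamination and less
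correlation than another. The exact detection boundary for linear hypotheses
in this regime follows.
\end{abstract}

\section{Introduction}

Large surveys seldom sample individuals directly. They select villages, schools
or hospitals within strata, and then take some units from each of these
clusters. When the response has several unordered categories, the usual
analysis is the polytomous logistic regression (PLR) model fitted by
pseudo-likelihood (Binder, 1983; Morel, 1989), for which only the mean has to
be specified. An analyst who also wants protection against outliers meets a
difficulty. A cluster far from the fitted model may be a faulty record, or it
may be a correct observation of a correlated population. Chambers (1986) drew
this distinction for survey outliers, and Zaslavsky et al. (2001) noted that
downweighting influential clusters can itself introduce bias.

Castilla et al. (2019) proposed minimum quasi weighted density power divergence
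(DPD) estimators for this model. These remain consistent under any dependence
within the clusters. In their simulations with contaminated data, however, an
estimator based on the Hellinger distance was much better when the
intra-cluster correlation $\rho^2$ was low, and worse when it was moderate or
high; see also Castilla and Chocano (2021). Two questions arise. How accurate
can an estimator be for given $\rho^2$ and contamination fraction $\ep$? And,
since neither is known in practice, which combinations of accuracies can one
estimator deliver? Estimating $\rho^2$ first does not settle the matter. The
$m$-inflated distribution, a standard model of overdispersion, is itself a
multinomial distribution contaminated in proportion $\rho^2$.

Some related results are available outside the survey literature. For
independent units and no covariates, Qiao and Valiant (2018) showed that
contaminated batches of size $m$ cost $\ep/\sqrt m$; see also Jain and Orlitsky
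(2020) and Cho et al. (2025). Aliakbarpour et al. (2026) and Tian et al. (2026)
study contaminated batches or tasks that are also heterogeneous. For a mean
with variance at most $\sigma^2$ the cost is $\sigma\sqrt\ep$ (see, for example,
Steinhardt et al., 2018). The kinds of terms in our minimax rate are therefore
familiar. On the second question, the closest work is Jain et al. (2022). They
showed that a robust mean estimator can do without knowledge of either the
contamination level or the variance at the price of a constant factor, and
pointed out that it cannot do without both. Gupta et al. (2024) found the sharp
constant for robust mean estimation with known parameters under total variation
contamination, where a vector costs more than a scalar by Jung's factor.

In this paper we answer both questions, under the regularity conditions stated
below. First, we describe all the error bounds that one estimator can have, up
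to constants and in finite samples. It turns out that the minimax error at
$(\ep,\rho^2)$ has to be paid either on contaminated data without correlation
or on correlated data without contamination. It also depends on the size of the
population clusters, which the design effect does not reflect. Secondly, for
large clusters and small correlations, we solve the problem for a linear
contrast with exact constants. The bounds that cannot be improved are the
self-conjugate functions of a Legendre-type transform. Thirdly, in the same
regime, we show that the whole coefficient vector can be estimated with the
same minimax constant as one contrast, and we find exactly the sets of
parameters on which this can be done simultaneously. To our knowledge, these
descriptions of the attainable bounds are new even without covariates.

The model is described in Section \ref{sec:model}. Section \ref{sec:est}
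introduces our basic estimators and gives the finite sample results. The exact
results are in Section \ref{sec:exact}, and they are applied to linear
hypotheses in Section \ref{sec:test}. Section \ref{sec:ex} contains an
illustration and Section \ref{sec:con} some final remarks. All proofs are
collected in Appendix \ref{app}.

\section{The PLR Model with Two-Stage Sampling and Outlying Clusters}
\label{sec:model}

Number the clusters of all the strata by $i=1,\dots,n$. The response has $d+1$
categories, and the units of cluster $i$ share a fixed covariate vector
$\bx_i=(x_{i0},\dots,x_{ik})^T$. The PLR probabilities $\bp_i(\bb)$ are
\[
\pi_{ij}(\bb)=\frac{\exp(\bx_i^T\bb_j)}{\sum_{l=1}^{d+1}\exp(\bx_i^T\bb_l)},
\qquad j=1,\dots,d+1,
\]
where $\bb_{d+1}=\boldsymbol 0$ and
$\bb=(\bb_1^T,\dots,\bb_d^T)^T\in\Theta\subset\mathbb R^p$, $p=d(k+1)$. We write
$\bD(\bp)=\mathrm{diag}(\bp)-\bp\bp^T$, $\bp(A)=\sum_{j\in A}\pi_j$ and
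$\TV(\bp,\bp')=\max_A|\bp(A)-\bp'(A)|$. A superscript $*$ removes the last
coordinate of a vector. Unmarked norms are Euclidean or operator norms.

Each cluster contains $M$ units, and $\bP_i$ is the random vector of category
proportions among them. A simple random sample of $m\le M$ units is drawn
without replacement, and $\by_i$ is the vector of sample proportions. We allow
$M=\infty$, in which case $\bP_i$ is any random probability vector and $m\by_i$
is multinomial given $\bP_i$. The clusters are independent, and we assume only
that
\begin{equation}\label{model}
\E[\bP_i]=\bp_i(\bb),\qquad \Var[\bP_i]\preceq\tau^2\bD(\bp_i(\bb)),\qquad
\tau^2=\rho^2+\frac{1-\rho^2}{M},
\end{equation}
for some $0\le\rho\le1$. Thus $\tau$ ranges over $[M^{-1/2},1]$. When the
variance bound is an equality, $\Var[m\by_i]=\nu m\bD(\bp_i(\bb))$ with
$\nu=1+\rho^2(m-1)$, whatever the value of $M$. This is the overdispersed model
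of Castilla et al. (2019). In general
\begin{equation}\label{vary}
\Var[\by_i]\preceq(\tau^2+1/m)\bD(\bp_i(\bb)),
\end{equation}
and $\tau^2+1/m$ lies between $\nu/m$ and $2\nu/m$. The value $\tau=1$ puts no
restriction on the variance.

\begin{definition}
The model $\cM_{\bb}(\ep,\tau)$ consists of the distributions under which
$\by_1,\dots,\by_n$ are independent and $\by_i$ has law
$(1-\ep_i)F_i+\ep_iQ_i$. Here $F_i$ is a law generated as in (\ref{model}),
$Q_i$ is an arbitrary law of sample proportions, and the numbers
$\ep_i\in[0,1]$ satisfy $n^{-1}\sum_i\ep_i\le\ep$.
\end{definition}

This is the contamination model of Huber (1964), with a rate that may vary
between clusters. The laws $F_i$ may also vary, so strata need no separate
treatment. As in Castilla et al. (2019), the mean model holds for every sampled
cluster. Our estimators then do not need the sampling weights, and our lower
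bounds cover estimators that use them.

\section{The Minimum Clipped Discrepancy Estimators}\label{sec:est}

Let $\phi$ be the odd function with $\phi'(u)=\min\{1,(2-|u|)_+\}$. It is the
identity on $[-1,1]$, and $|\phi(u)|\le\min(|u|,3/2)$. For $u,t\in[0,1]$ define
\[
\psi_L(u,t)=L\,\E\Big[\phi\Big(\frac{u-B_t/m}{L}\Big)\Big],\qquad
B_t\sim\mathrm{Bin}(m,t),\qquad
L\in\mathcal L=\{1\}\cup[4\sqrt{d/m},1).
\]
This score compares an observed proportion with a binomial one and clips the
difference at scale $L$. By symmetry it is exactly unbiased for independent
units. For $L=1$ it equals $u-t$, which is unbiased under any dependence.

For $\bg\in\mathbb R^p$ and $q=1,\dots,d$, let $A_{iq}(\bg)$ be the set of the
$q$ categories with the largest values of $\bx_i^T\bg_j$, where
$\bg_{d+1}=\boldsymbol 0$ and ties are broken by the index.

\begin{definition}
Let $\Theta$ be compact. The minimum clipped discrepancy estimator
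$\widehat\bb_L$ is any minimizer over $\Theta$ of
\[
D_L(\bb)=\max_{q}\max_{\bg}\Big|\frac1n\sum_{i=1}^n
\psi_L\big(\by_i(A_{iq}(\bg)),\,\bp_i(\bb)(A_{iq}(\bg))\big)\Big|.
\]
\end{definition}

The construction is in the tradition of Yatracos (1985) and of regression depth
(Rousseeuw and Hubert, 1999). Put
\[
\ell_L(\bb,\bb')=\frac1n\sum_{i=1}^n\min\{\TV(\bp_i(\bb),\bp_i(\bb')),L\},
\qquad
S(\tau)=\sqrt{\frac{(k+1)(\tau^2+1/m)}{n}},
\]
and let $h_L(\tau)=\tau^2/L$ for $L<1$ and $h_1(\tau)=0$. The first result needs
no condition on the covariates or on the size of $\bb$.

\begin{theorem}\label{th:basic}
Assume (\ref{model}). There are a constant $C$ depending only on $d$, and a
function $U\ge0$ of the uncontaminated sample with $\E[U]\le S(\tau)$, such that
the following holds. Suppose that any $\widehat\ep n$ clusters are replaced,
covariates included, and that $D_L$ is computed from the resulting data. Then,
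for all $L\in\mathcal L$ and $\bb'\in\mathbb R^p$,
\begin{align}
D_L(\bb)&\le C\{\widehat\ep L+h_L(\tau)+U\},\label{b1}\\
\ell_L(\bb,\bb')&\le C\{D_L(\bb')+\widehat\ep L+h_L(\tau)+U\},\label{b2}
\end{align}
where $\ell_L$ uses the original covariates. In particular,
$\ell_L(\bb,\widehat\bb_L)\le C(C+1)\{\widehat\ep L+h_L(\tau)+U\}$.
\end{theorem}

\subsection{Minimax error and attainable error bounds}

To pass from probabilities to coefficients we need a regular design.

\begin{assumption}\label{as1}
For some $\kappa\in(0,1]$ we have $\Theta=\{\|\bb\|\le1/\kappa\}$, $x_{i0}=1$
for all $i$, and, for every unit vector $\bu$,
\[
\frac1n\sum_i(\bx_i^T\bu)^2\le\frac1\kappa,\qquad
\#\{i:|\bx_i^T\bu|\ge\kappa\}\ge\kappa n .
\]
\end{assumption}

Fix $\alpha\in(0,1/5)$, and let $\cP$ be a set of pairs $(\ep,\tau)$. We say
that an estimator \emph{attains} a function $b:\cP\to[0,\infty)$ if
$\Pr\{\|\widehat\bb-\bb\|>b(\ep,\tau)\}\le\alpha$ for all $(\ep,\tau)\in\cP$,
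all $\bb\in\Theta$ and all distributions in $\cM_{\bb}(\ep,\tau)$. The
estimator is not told which pair is the true one. Define
\[
R(\ep,\tau)=S(\tau)+\frac{\ep}{\sqrt m}+\min(\ep,\tau\sqrt\ep).
\]

\begin{theorem}\label{th:rate}
There are positive constants $c_0,c,C$, depending only on $(d,\kappa,\alpha)$,
with the following property. Let Assumption \ref{as1} hold, $k+1\le c_0n$ and
$\cP\subset[0,c_0]\times[M^{-1/2},1]$.
\begin{description}
\item[a)] If some estimator attains $b$, then for all
$(\ep,\tau),(\ep',\tau')\in\cP$,
\begin{equation}\label{pair}
b(\ep,\tau)+b(\ep',\tau')\ge c\,R\big(\max(\ep,\ep'),\max(\tau,\tau')\big).
\end{equation}
\item[b)] If $b$ satisfies (\ref{pair}) for all such pairs, then some estimator
attains $Cb$.
\end{description}
\end{theorem}

The estimator in b) uses the confidence sets
\begin{equation}\label{conf}
\mathcal C(\ep,\tau)=\big\{\bb'\in\Theta:\ D_L(\bb')\le
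C_1\{\ep L+h_L(\tau)+S(\tau)\}\ \text{ for all }L\in\mathcal L\big\},
\end{equation}
where $C_1$ is $2/\alpha$ times the constant of Theorem \ref{th:basic}. Among
the pairs whose set is not empty, it selects one for which $b$ is at most twice
the infimum, and it returns any point of that set. This selection follows the
idea of Lepski (1990). The right side of (\ref{pair}) plays the part of the
between-class modulus of Cai and Low (2005).

\begin{corollary}\label{cor:rate}
Under the conditions of Theorem \ref{th:rate}, and with constants depending
only on $(d,\kappa,\alpha)$:
\begin{description}
\item[a)] The minimax error for known $(\ep,\tau)$ has order $R(\ep,\tau)$. This
order is still attained when only one of the two parameters is known.
\item[b)] For $\cP=[0,c_0]\times[M^{-1/2},1]$, the smallest $\Lambda$ such that
some estimator attains $\Lambda R$ has order $\min\{m,n/(k+1)\}^{1/2}$.
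\item[c)] If an estimator attains $b$ on this rectangle, then
$b(\ep,M^{-1/2})+b(0,\tau)\ge cR(\ep,\tau)$.
\end{description}
\end{corollary}

\begin{remark}\label{rem:regimes}
The cost of contamination has three regimes. Its order is $\ep/\sqrt m$ for
$\tau^2\le\ep/m$, it is $\tau\sqrt\ep$ for $\ep/m\le\tau^2\le\ep$, and it is
$\ep$ for $\tau^2\ge\ep$. By c) with $\tau=1$, an estimator whose error on
clean data is $o(\ep)$ under unrestricted dependence has worst-case error of
order at least $\ep$ in all three regimes. For $M=\infty$ and $\rho=0$ this is
$\sqrt m$ times the optimal cost. The loss is the price of the consistency
sought by the DPD estimators, and no other choice of divergence can avoid it.
\end{remark}

\section{Exact Constants for Large Clusters}\label{sec:exact}

We now study the middle regime. Let
\[
\bI(\bb)=\frac1n\sum_{i=1}^n\bD(\bp_i^*(\bb))\otimes\bx_i\bx_i^T,\qquad
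\|\bu\|_{\bb}^2=\bu^T\bI(\bb)\bu,\qquad
\sigma_{\bv}^2(\bb)=\bv^T\bI(\bb)^{-1}\bv ,
\]
where $\bv\ne\boldsymbol 0$ is a fixed contrast.

\begin{assumption}\label{as2}
As $n\to\infty$, the values $d,k,\kappa$ are fixed, Assumption \ref{as1} holds
and $\|\bx_i\|\le1/\kappa$. The sizes $m$ and $M$ may depend on $n$. There are
known positive sequences $\ep_n,\tau_n$ for which the four quantities
\begin{equation}\label{four}
\ep_n,\qquad \frac{\tau_n^2}{\ep_n},\qquad
\frac{\ep_n\log(1/\ep_n)}{m\tau_n^2},\qquad
\frac{\tau_n^2+1/m}{n\ep_n\tau_n^2}
\end{equation}
tend to zero.
\end{assumption}

These conditions imply $m\to\infty$ and $n\ep_n\to\infty$. The last one says
that the sampling error is small compared with
\[
s_n=\tau_n\sqrt{\ep_n}.
\]
The unknown parameters are written as $\ep=a^2\ep_n$ and $\tau=r\tau_n$. In this
section $\cP$ is a fixed set of pairs $(a,r)\in[0,\infty)^2$, each satisfying
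$r\tau_n\ge M^{-1/2}$ for large $n$. For $M=\infty$ it may be the whole
quadrant.

\begin{definition}
A function $b:\cP\to[0,\infty]$ is attainable for $\bv^T\bb$ if there are
estimators $T_n$ such that, for every $(a,r)\in\cP$ and $\zeta>0$,
\[
\Pr\big\{|T_n-\bv^T\bb|>(b(a,r)+\zeta)\,s_n\,\sigma_{\bv}(\bb)\big\}\to0
\]
uniformly over $\bb\in\Theta$ and $\cM_{\bb}(a^2\ep_n,r\tau_n)$. It is
attainable for $\bb$ if the same holds for the events
$\|\widehat\bb_n-\bb\|_{\bb}>(b(a,r)+\zeta)s_n$.
\end{definition}

Our estimators balance all the explanations of the unusual clusters. Let
$L_n=\tau_n/\sqrt{\ep_n}$, and let $\eta_n=1/\log(1/\omega_n)$, where $\omega_n$
is the largest quantity in (\ref{four}). Take
$\widetilde\bb=\widehat\bb_{L_n}$ as a pilot estimator, and define
\[
\widetilde\bZ_i=\bI(\widetilde\bb)^{-1/2}
\big[\{\by_i^*-\bp_i^*(\widetilde\bb)\}\otimes\bx_i\big],\qquad
\cT=\{i:\|\widetilde\bZ_i\|>\eta_nL_n\}.
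\]
An \emph{explanation} is a set $\cD\subset\cT$ of clusters declared to be
outliers. The other clusters of $\cT$ are attributed to overdispersion. An
explanation gives a one-step estimate, and it requires a certain amount of
contamination and of overdispersion:
\[
\bb_{\cD}=\widetilde\bb+\bI(\widetilde\bb)^{-1/2}\frac1n
\sum_{i\notin\cD}\widetilde\bZ_i,\qquad
a_{\cD}^2=\frac{|\cD|}{n\ep_n},\qquad
r_{\cD}^2=\frac{1}{n\tau_n^2}
\Big\|\sum_{i\in\cT\setminus\cD}\widetilde\bZ_i\widetilde\bZ_i^T\Big\| .
\]
We call $\cD$ \emph{compatible} with $(a,r)\in\cP$ if $b(a,r)<\infty$,
$\max(a,r)\le\eta_n^{-1/12}$, $a_{\cD}\le a+\eta_n^{1/2}$ and
$r_{\cD}\le r+\eta_n^{1/2}$.

\begin{definition}\label{def:bal}
A balanced estimator of $\bv^T\bb$, or of $\bb$, is any $T_n$, or
$\widehat\bb_n$, that satisfies
\[
\frac{|T_n-\bv^T\bb_{\cD}|}{\sigma_{\bv}(\widetilde\bb)}
\le\{b(a,r)+\eta_n^{1/10}\}s_n,
\qquad\text{or}\qquad
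\|\widehat\bb_n-\bb_{\cD}\|_{\widetilde\bb}\le\{b(a,r)+\eta_n^{1/10}\}s_n,
\]
respectively, whenever $\cD$ is compatible with $(a,r)$.
\end{definition}

\subsection{A single contrast}

\begin{theorem}\label{th:scalar}
Under Assumption \ref{as2}, $b$ is attainable for $\bv^T\bb$ if and only if
\begin{equation}\label{dual}
b(a,r)+b(a',r')\ge ar'+a'r\qquad\text{for all }(a,r),(a',r')\in\cP .
\end{equation}
In that case a balanced estimator exists for large $n$ and attains $b$.
\end{theorem}

Thus the minimax standardized error at a known pair is $ar$, which is
$\tau\sqrt\ep$ in the original units. Define
$b^\dagger(a,r)=\sup_{(a',r')\in\cP}\{ar'+a'r-b(a',r')\}$, and call an
attainable function \emph{minimal} if no other attainable function lies below
it.

\begin{corollary}\label{cor:self}
Under Assumption \ref{as2}, the minimal attainable functions for $\bv^T\bb$ are
exactly the solutions of $b=b^\dagger$.
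\end{corollary}

On the quadrant, minimal bounds are therefore convex in $(\sqrt\ep,\tau)$.
Self-conjugate functions of this kind are known in the theory of monotone
operators (Svaiter, 2003). The simplest examples are
\begin{equation}\label{huber}
b(a,r)=\tfrac12(\lambda a^2+r^2/\lambda),\qquad\lambda>0 .
\end{equation}

\subsection{The whole coefficient vector}

Intervals that meet in pairs have a common point, but balls need not. The
vector problem therefore requires a further argument. We call $\cP$ a
\emph{chain} if $(a-a')(r-r')\ge0$ for any two of its pairs.

\begin{theorem}\label{th:vector}
Let Assumption \ref{as2} hold.
\begin{description}
\item[a)] Condition (\ref{dual}) is necessary for $b$ to be attainable for
$\bb$. It is sufficient for $\sqrt2\,b$ to be attainable for $\bb$.
\item[b)] Suppose that every finitely supported distribution on $\cP$ satisfies
\begin{equation}\label{quad}
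\E[b(a,r)^2]\ge\E[a^2]\,\E[r^2].
\end{equation}
Then a balanced estimator of $\bb$ exists for large $n$ and attains $b$.
\item[c)] The minimax error for $\bb$ at a known pair is $ar$. The function
$b(a,r)=ar$ is attainable for $\bb$ on $\cP$ if and only if $\cP$ is a chain.
\end{description}
\end{theorem}

By Jensen's inequality, (\ref{quad}) holds whenever $b^2$ is a convex function
of $(a^2,r^2)$ on the quadrant and $b\ge ar$ there. This covers (\ref{huber}).
By c), if either parameter is known, adapting to the other costs nothing, even
in the constant.

\begin{remark}\label{rem:counter}
Condition (\ref{dual}) alone is not sufficient for $\bb$. For $d\ge2$ and
$M=\infty$, the function $b=1$ on $\{(1,1),(2,0)\}$ is attainable for every
contrast, but it is not attainable for $\bb$.
\end{remark}

\begin{remark}\label{rem:equal}
For $a,a'>0$, the lower bounds of this section remain true when the variance
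bound in (\ref{model}) is required to be an equality (Lemma \ref{lem:same}). So
the dependence on $M$ is present even among surveys whose counts have exactly
the same means and variances.
\end{remark}

\section{Testing Linear Hypotheses for the PLR Coefficients}\label{sec:test}

Consider $H_0:\boldsymbol H^T\bb=\boldsymbol l$, where $\boldsymbol H$ has full
column rank. The distance from $\bb$ to the null set in the information norm is
\[
w(\bb)=\big\{(\boldsymbol H^T\bb-\boldsymbol l)^T
(\boldsymbol H^T\bI(\bb)^{-1}\boldsymbol H)^{-1}
(\boldsymbol H^T\bb-\boldsymbol l)\big\}^{1/2}.
\]

\begin{theorem}\label{th:test}
\begin{description}
\item[a)] Under the conditions of Theorem \ref{th:rate}, reject $H_0$ when no
point of $\mathcal C(\ep,\tau)$ satisfies it. In the model
$\cM_{\bb}(\ep,\tau)$ this test has level $\alpha$. Its power is at least
$1-\alpha$ when the distance from $\bb$ to the null set exceeds $CR(\ep,\tau)$.
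\item[b)] Let Assumption \ref{as2} hold with $\tau_n\ge M^{-1/2}$. Fix
$\boldsymbol H$, $\boldsymbol l$ and $\zeta\in(0,1)$, and consider
$\cM_{\bb}(\ep_n,\tau_n)$. Let $\widehat\bb_n$ be a balanced estimator for
$\cP=\{(1,1)\}$ and $b=1$. The test that rejects when
$w(\widehat\bb_n)>(1+\zeta)s_n$ has size tending to zero, and its power tends
to one uniformly over $w(\bb)\ge(2+2\zeta)s_n$. If the null set meets the
interior of $\Theta$, then for large $n$ no test has minimum power over
$w(\bb)\ge(2-\zeta)s_n$ greater than its size.
\end{description}
\end{theorem}

The usual Wald statistic, corrected by the design effect, is $(nm/\nu)w^2$. On
that scale the threshold $s_n$ becomes $n\ep_n\cdot m\tau_n^2/\nu$. This is the
permitted number of outlying clusters multiplied by the between-cluster share
of the variance.

\section{Illustrative Example}\label{sec:ex}

Suppose that Assumption \ref{as2} holds and that two scenarios are plausible.
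The first, $(a,r)=(3,1)$, has many outliers and little overdispersion. The
second, $(1,3)$, has few outliers and more overdispersion. If the scenario were
known, the optimal error would be $3$ in both. By Theorem \ref{th:scalar}, the
two errors of any estimator add up to at least $10$. An estimator that is
optimal in one scenario therefore has error at least $7$ in the other. The best
common bound is $5$, and (\ref{huber}) with $\lambda=1$ attains it for the whole
vector. If the scenarios are $(1,1)$ and $(3,3)$ instead, one estimator attains
both optimal errors, $1$ and $9$.

To see the role of $M$, take $\rho=0$, so that the design effect is at most one,
and let $\ep\ge1/m$. By Corollary \ref{cor:rate}, contamination costs
$\ep/\sqrt m$ when the population clusters are infinite. It costs
$\sqrt{\ep/m}$ when they are observed completely. The change begins when the
sampling fraction $m/M$ exceeds $\ep$.

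Finally, the simulations of Castilla et al. (2019) use $\ep=0.07$ and values of
$\rho^2$ from $0$ to $0.9$. Remark \ref{rem:regimes} allows a contamination
error of smaller order than $\ep$ only when $\rho^2$ is small compared with
$\ep$. This agrees qualitatively with the reversal that they observed, although
we have not analysed the Hellinger estimator itself.

\section{Concluding Remarks}\label{sec:con}

For regular designs we have found the minimax error of the PLR model with
outlying and overdispersed clusters, together with all the compromises open to
an estimator that knows neither $\ep$ nor $\rho^2$. The description holds up to
constants in finite samples, and it is exact for a contrast under Assumption
\ref{as2}. For the whole vector we have the exact minimax constant and the exact
sets on which it can be attained, but general error bounds are determined only
within a factor $\sqrt2$. We have assumed common cluster sizes, and the finite
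sample constants depend on the number of categories. Our estimators involve
combinatorial optimization, and we make no claim about computing them
efficiently.

\appendix
\section{Appendix}\label{app}

The letters $c$ and $C$ denote positive constants that may change from line to
line. We use the following standard facts.
\begin{description}
\item[(F1)] The expectation of a convex function of a sample mean is no larger
for sampling without replacement than for sampling with replacement. Under
either scheme, a proportion in a sample of size $m$ deviates from its mean by
more than $t$ with probability at most $2e^{-2mt^2}$ (Hoeffding, 1963).
\item[(F2)] For independent $X_1,\dots,X_n$ and a class of functions with
envelope $F$ whose subgraphs have VC dimension at most $V$,
\[
\E\sup_f\Big|\frac1n\sum_i\{f(X_i)-\E f(X_i)\}\Big|
\le C\sqrt{\frac Vn}\Big(\frac1n\sum_i\E F(X_i)^2\Big)^{1/2}.
\]
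See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1). The proof, by
symmetrization and conditional chaining, uses only independence.
\item[(F3)] For $N\ge p$, any $N$ affine functions on $\mathbb R^p$ take at most
$(CN/p)^p$ sign patterns.
\end{description}

\subsection*{Proof of Theorem \ref{th:basic}}

\begin{lemma}\label{lem:psi}
Let $L\in\mathcal L$. The function $\psi_L(u,t)$ is nonincreasing in $t$, and:
\begin{description}
\item[a)] under (\ref{model}), $|\E\psi_L(\by_i(A),\bp_i(\bb)(A))|\le h_L(\tau)$
for every set $A$;
\item[b)] if $L<1$, $|u-t|\le L/4$ and $t\le t'\le1$, then
$\psi_L(u,t)-\psi_L(u,t')\ge\frac18\min(t'-t,L)$.
\end{description}
\end{lemma}

\begin{proof}
Monotonicity holds because $B_t$ is stochastically increasing in $t$.

a) The case $L=1$ is clear. For $L<1$ put $t=\bp_i(\bb)(A)$, $P=\bP_i(A)$ and
$f=\psi_L(\cdot,t)$. Let $mT$ be $\mathrm{Bin}(m,P)$ given $P$. Both $\by_i(A)$
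and $B_t/m$ are smaller than $T$ in the convex order. For the first this is
(F1). For the second it is Jensen's inequality, since the Bernstein polynomial
of a convex function is convex. The functions $u^2/(2L)\pm f(u)$ are convex, so
for either choice of $X$,
\[
|\E f(T)-\E f(X)|\le\frac{\Var[T]-\Var[X]}{2L}.
\]
The two differences of variances are
\[
\frac{(m-1)\E[P(1-P)]}{m(M-1)}\le\frac1{4M}\le\frac{\tau^2}4
\qquad\text{and}\qquad
\Big(1-\frac1m\Big)\Var[P]\le\frac{\tau^2}4 .
\]
Since $\phi$ is odd, $\E f(B_t/m)=0$. Hence $|\E f(\by_i(A))|\le\tau^2/(4L)$.

b) With $B'\sim\mathrm{Bin}(m-1,z)$,
\[
-\frac{\partial\psi_L(u,z)}{\partial z}
=mL\,\E\Big[\phi\Big(\frac{u-B'/m}L\Big)-\phi\Big(\frac{u-(B'+1)/m}L\Big)\Big].
\]
This is at least the probability that both arguments lie in $[-1,1]$. Let
$t\le z\le t+L/4$. Then $|u-z|\le L/2$, and $1/m\le L/4$, so both arguments lie
there if $|B'-\E B'|\le mL/4$. By Chebyshev's inequality this has probability
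at least $1-4/(mL^2)\ge1/2$. Integration over $z$ gives b).
\end{proof}

\begin{proof}[Proof of the theorem]
Since $|\psi_L|\le3L/2$, replacing $\widehat\ep n$ clusters changes every value
of $D_L$ by at most $3\widehat\ep L$. We may therefore take $\widehat\ep=0$.
Write $\bp_i=\bp_i(\bb)$, $\bp_i'=\bp_i(\bb')$ and $V_i=\TV(\by_i,\bp_i)$. By
the Cauchy--Schwarz inequality and (\ref{vary}),
\begin{equation}\label{env}
\E[V_i^2]\le\frac14\sum_j\frac{\Var[y_{ij}]}{\pi_{ij}}
\le\frac d4\Big(\tau^2+\frac1m\Big).
\end{equation}

\emph{Step 1: a substitute for total variation.} For $j\ne l$ let
\[
g_{ijl}=(\pi_{ij}+\pi_{il})\frac{\pi'_{ij}}{\pi'_{ij}+\pi'_{il}}-\pi_{ij}
=-g_{ilj}.
\]
This is an increasing function of $\bx_i^T(\bb'_j-\bb'_l)$. It is a convex
combination of $\pi_{il}-\pi'_{il}$ and $\pi'_{ij}-\pi_{ij}$, and we have
$\pi'_{ij}-\pi_{ij}=\sum_{l\ne j}(\pi'_{ij}+\pi'_{il})g_{ijl}$. Therefore
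\begin{equation}\label{gtv}
\max_{j\ne l}|g_{ijl}|\le\TV(\bp_i,\bp_i')\le d\max_{j\ne l}|g_{ijl}| .
\end{equation}
It follows that $G_i=\sum_{j\ne l}\min\{(g_{ijl})_+,L\}$ lies between $1/d$ and
$(d+1)^2$ times $\min\{\TV(\bp_i,\bp_i'),L\}$.

\emph{Step 2: the variable $U$.} Write $\psi_L=\psi_L^+-\psi_L^-$, where
$\psi_L^\pm(u,t)=L\,\E\phi((u-B_t/m)_\pm/L)$. Both parts are nondecreasing in
$L$, because $\phi$ is concave on $[0,\infty)$. Consider the following classes
of functions of $(i,\by_i)$:
\begin{itemize}
\item for each sign and each $q$, the functions
$\psi_L^\pm(\by_i(A_{iq}(\bg)),\bp_i(A_{iq}(\bg)))$, indexed by $(\bg,L)$, with
envelope $V_i+m^{-1/2}$;
\item for each $j\ne l$, the functions
$\min\{(g_{ijl})_+,L\}\mathbf 1\{V_i>L/4\}$, indexed by $(\bb',L)$, with
envelope $4V_i$.
\end{itemize}
Take $N\ge p$ points, each with a threshold. For the first kind of class, the
sets $A_{iq}(\bg)$ are determined by the signs of at most $N(d+1)^2$ linear
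functions of $\bg$. Once these are fixed, monotonicity in $L$ leaves at most
$N+1$ traces. A function of the second kind exceeds $t\ge0$ exactly when
$g_{ijl}>t$ and $t<L<4V_i$, and these are affine conditions on $(\bb',L)$. By
(F3), each class has at most $CN(CN/p)^p$ traces, with $C$ depending on $d$.
Its VC dimension is therefore at most $C(k+1)$.

Let $U_0$ be the sum, over these classes, of the suprema in (F2). By
(\ref{env}), $\E[U_0]\le CS(\tau)$, and we set $U=U_0/C$. Lemma
\ref{lem:psi}a) gives $D_L(\bb)\le h_L(\tau)+U_0$, which is (\ref{b1}).

\emph{Step 3: proof of (\ref{b2}).} Take $\bg=\bb'-\bb$. The ratio
$\pi'_{ij}/\pi_{ij}$ increases with $\bx_i^T\bg_j$. Hence the differences
$(\bp_i'-\bp_i)(A_{iq}(\bg))$ are nonnegative, and their maximum over $q$ is
$\TV(\bp_i,\bp_i')$. For $L=1$, summing over $q$ gives
$\ell_1(\bb,\bb')\le d\{D_1(\bb)+D_1(\bb')\}$, as required.

Let $L<1$. If $L^2<16d\tau^2$, then $\ell_L\le L\le16d\,h_L(\tau)$. Otherwise
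(\ref{env}) and $L^2\ge16d/m$ give $\Pr(V_i>L/4)\le1/2$. Summing Lemma
\ref{lem:psi}b) over $i$ and $q$, and using monotonicity for the clusters with
$V_i>L/4$, we get
\[
\frac1n\sum_iG_i\mathbf 1\{V_i\le L/4\}\le C\{D_L(\bb)+D_L(\bb')\}.
\]
The definition of $U_0$ gives
\[
\frac1n\sum_iG_i\mathbf 1\{V_i>L/4\}\le\frac1{2n}\sum_iG_i+U_0 .
\]
Adding these two inequalities, and using Step 1 and (\ref{b1}), proves
(\ref{b2}). The last assertion follows from
$D_L(\widehat\bb_L)\le D_L(\bb)$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:rate}}

We first record a rounding device. For a probability vector $\bz$, let
$K(\bz)$ be the law of the proportions
\[
M^{-1}\big\{\lfloor M(z_1+\dots+z_j)+\xi\rfloor
-\lfloor M(z_1+\dots+z_{j-1})+\xi\rfloor\big\},\qquad j=1,\dots,d+1,
\]
where $\xi$ is uniform on $[0,1)$. For $M=\infty$, let it be the point mass at
$\bz$. This is a possible law of $\bP_i$. It has mean $\bz$ and variance at most
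$(d+1)M^{-2}\boldsymbol\Pi$, where $\boldsymbol\Pi$ projects on the vectors with
zero sum. We also use $\bD(\bp)\succeq(\min_j\pi_j)\boldsymbol\Pi$.

\begin{proof}[Proof of b)]
We claim that, for $\bb\in\Theta$, $\bb'\in\mathbb R^p$ and $L\le1$,
\begin{equation}\label{ident}
\ell_L(\bb,\bb')\ge c_1\min(\|\bb'-\bb\|,L),\qquad c_1=c_1(d,\kappa)>0 .
\end{equation}
Choose $j$ with $\|\bb'_j-\bb_j\|\ge\|\bb'-\bb\|/\sqrt d$. By Assumption
\ref{as1} and Markov's inequality, at least $\kappa n/2$ clusters satisfy both
$\sum_l(\bx_i^T\bb_l)^2\le2\kappa^{-4}$ and
$|\bx_i^T(\bb'_j-\bb_j)|\ge\kappa\|\bb'_j-\bb_j\|$. For these clusters the
probabilities $\pi_{il}(\bb)$ are bounded below, so
$|g_{ij,d+1}|\ge c\min(\|\bb'-\bb\|,1)$. Now (\ref{gtv}) gives (\ref{ident}).

Let $(\ep,\tau)$ be the true pair. Generate the data by drawing a clean sample
and replacing cluster $i$ independently with probability $\ep_i$. With
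probability at least $1-\alpha$ we have $\widehat\ep\le2\ep/\alpha$ and
$U\le2S(\tau)/\alpha$. On this event, (\ref{b1}) shows that
$\bb\in\mathcal C(\ep,\tau)$.

Take any $\bb'\in\mathcal C(\ep',\tau')$, and put $\bar\ep=\max(\ep,\ep')$ and
$\bar\tau=\max(\tau,\tau')$. By (\ref{b2}),
\begin{equation}\label{both}
\ell_L(\bb,\bb')\le C\{\bar\ep L+h_L(\bar\tau)+S(\bar\tau)\}
\qquad\text{for all }L\in\mathcal L.
\end{equation}
Choose $L=1$ if $\bar\tau^2\ge\bar\ep$ or $m\le16d$, and
$L=\max(4\sqrt{d/m},\bar\tau/\sqrt{\bar\ep})$ otherwise. In both cases
$h_L(\bar\tau)\le\bar\ep L\le CR(\bar\ep,\bar\tau)$ and
$S(\bar\tau)\le L\sqrt{2(k+1)/n}$. The right side of (\ref{both}) is thus at
most $CR(\bar\ep,\bar\tau)$, and it is smaller than $c_1L$ if $c_0$ is small. By
(\ref{ident}),
\begin{equation}\label{diam}
\|\bb'-\bb\|\le CR(\bar\ep,\bar\tau).
\end{equation}
The selected pair $(\ep',\tau')$ has $b(\ep',\tau')\le2b(\ep,\tau)$, because
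the set of the true pair is not empty. Together, (\ref{diam}) and (\ref{pair})
give $\|\widehat\bb-\bb\|\le Cb(\ep,\tau)$.
\end{proof}

\begin{proof}[Proof of a)]
The models increase with $\ep$ and with $\tau$. We treat the three terms of $R$
in turn. The Hessian of the multinomial log-partition function is at most the
identity, so
\begin{equation}\label{kl}
\mathrm{KL}(\bp_i(\bb),\bp_i(\bb'))\le\frac12\sum_j\{\bx_i^T(\bb_j-\bb'_j)\}^2 .
\end{equation}

\emph{The term $S(\tau)$.} Let $J=\min(m,\lceil\rho^{-2}\rceil)$. If $J=m$, let
the $M$ units be independent, so that the sample is multinomial. If $J<m$,
divide the cluster into $J$ blocks of sizes as equal as possible, and give each
block one category, drawn independently from $\bp_i(\bb)$. Every block has
relative size at most $1/J+(1-1/J)/M\le\tau^2$, so (\ref{model}) holds.

In both cases $\by_i$ is a randomized function of $J$ independent draws from
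$\bp_i(\bb)$. By (\ref{kl}), the divergence between two sample laws is at most
$nJ\|\bb-\bb'\|^2/(2\kappa)$. The ball of radius $t=c\sqrt{p/(nJ)}$ about the
origin lies in $\Theta$ and contains $4^p$ points at mutual distance at least
$t/4$. For small $c$ their divergences are at most $(p\log4)/4$. By Fano's
inequality, any rule that chooses among them errs with probability at least
$1/4$ at one of them. Hence $b(\ep,\tau)\ge t/8$. Since $\tau^2+1/m\le4/J$, we
obtain $b(\ep,\tau)\ge cS(\tau)$.

For the other two terms we exhibit one distribution that belongs to the models
of two parameter values, as in Donoho and Liu (1988) and Chen et al. (2018).
Since $\alpha<1/2$, the two error bounds must then add up to at least the
distance between those values. We take $\bb=\boldsymbol 0$, and let $\bb'$
differ from it only in the first intercept, by an amount $t$. The probability
vectors $\bp$ and $\bp'$ are then the same in all the clusters. We may assume
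$\ep>0$.

\emph{The term $\ep/\sqrt m$.} Take $t=\ep/\sqrt m$, and let $F,F'$ be the two
multinomial laws. By (\ref{kl}) and Pinsker's inequality, their total variation
distance $e$ is at most $\ep$. The probability function $\max(F,F')/(1+e)$
dominates both $(1-\ep)F$ and $(1-\ep)F'$. Hence $2b(\ep,\tau)\ge\ep/\sqrt m$.

\emph{The term $\min(\ep,\tau\sqrt\ep)$.} If $M<4(d+1)^2$, this term is at most
$C\ep/\sqrt m$. Otherwise take $t=c\min(\ep,\tau\sqrt\ep)$ and $\bd=\bp'-\bp$,
so that $\|\bd\|\le t$. Consider the law
\[
(1-\ep)K(\bp)+\ep K(\bp+\bd/\ep),
\]
which is well defined for small $c$. Its mean is $\bp'$, and its variance is at
most $\{c^2\tau^2+(d+1)M^{-2}\}\boldsymbol\Pi\preceq\tau^2\bD(\bp')$. Also,
$K(\bp)$ has variance at most $\bD(\bp)/M$. The resulting distribution of the
sample therefore belongs to both $\cM_{\bb'}(0,\tau)$ and
$\cM_{\bb}(\ep,M^{-1/2})$.

Apply this construction with $\max(\ep,\ep')$ and $\max(\tau,\tau')$. Each of
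the two models just obtained is contained in one of the two given models. So
the last term of $R$ is at most $C\{b(\ep,\tau)+b(\ep',\tau')\}$, and
(\ref{pair}) follows.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:rate}}

\begin{proof}
If one coordinate is constant on $\cP$, then $b=R$ satisfies (\ref{pair}) with
constant one. With the diagonal case of (\ref{pair}), this gives a). Part c) is
a case of (\ref{pair}).

For b), let $\ep\ge\ep'$ and $\tau\le\tau'$. Then
$R(\ep,\tau')\le R(\ep,\tau)+R(\ep',\tau')+\min(\ep,\tau')$. Moreover,
$\ep\le\sqrt m\,R(\ep,\tau)$ and $\tau'\le\sqrt{n/(k+1)}\,R(\ep',\tau')$. This
proves the upper bound on $\Lambda$. For the lower bound apply (\ref{pair}) to
$(c_0,M^{-1/2})$ and $(0,1)$. At these pairs $R$ is at most $C/\sqrt m$ and
$C\sqrt{(k+1)/n}$, respectively, whereas $R(c_0,1)\ge c_0$.
\end{proof}

\subsection*{Proof of Theorems \ref{th:scalar} and \ref{th:vector}}

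Assumption \ref{as2} is in force. Uniformly on $\Theta$, the probabilities
$\pi_{ij}(\bb)$ are bounded below, the eigenvalues of $\bI(\bb)$ are bounded
above and below, and $\bI$ is Lipschitz. Every quantity in (\ref{four}) is
$o(\eta_n^j)$ for each fixed $j$, and so is $1/(n\ep_n)$. Note that
$s_n=\ep_nL_n=\tau_n^2/L_n$. We need three lemmas. The first gives the lower
bounds.

\begin{lemma}\label{lem:same}
Let $(a,r),(a',r')\in\cP$ and $\Omega=ar'+a'r>0$. Let $\bb_n,\bb_n'\in\Theta$
satisfy $\limsup_n\|\bb'_n-\bb_n\|_{\bb_n}/s_n<\Omega$. For large $n$, the
models $\cM_{\bb_n}(a^2\ep_n,r\tau_n)$ and $\cM_{\bb'_n}(a'^2\ep_n,r'\tau_n)$
have a distribution in common. If $a,a'>0$, this remains true when equality is
required in (\ref{model}).
\end{lemma}

\begin{proof}
Let $\bp_i=\bp_i(\bb_n)$, $\bd_i=\bp_i(\bb_n')-\bp_i$ and
$t_i^2=(\Omega s_n)^{-2}\sum_j\delta_{ij}^2/\pi_{ij}$. By Taylor's formula, the
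$t_i$ are bounded and
\[
\frac1n\sum_it_i^2=\frac{\|\bb_n'-\bb_n\|_{\bb_n}^2}{(\Omega s_n)^2}+o(1)
\le\theta^2
\]
for some fixed $\theta\in(0,1)$ and all large $n$. The Cauchy--Schwarz
inequality gives $\bd_i\bd_i^T\preceq(\Omega s_nt_i)^2\bD(\bp_i)$. Put
\[
f_i=\frac{t_i^2}{\theta}+\frac{1-\theta}2,\qquad
e_i=a^2\ep_nf_i,\qquad e_i'=a'^2\ep_nf_i,\qquad
\bz_i=\bp_i+\frac{a'r}{\Omega}\bd_i .
\]
The average of the $f_i$ is at most $(1+\theta)/2<1$. Define two laws of
$\bP_i$ by
\[
G_i=(1-e_i')K(\bz_i)+e_i'K\Big(\bz_i-\frac{a'r\,\bd_i}{\Omega e_i'}\Big),\qquad
G_i'=(1-e_i)K(\bz_i)+e_iK\Big(\bz_i+\frac{ar'\,\bd_i}{\Omega e_i}\Big),
\]
omitting any component of weight zero. The displacements are $O(L_n)=o(1)$, so
these laws exist. Their means are $\bp_i(\bb_n)$ and $\bp_i(\bb_n')$.

The variance of $G_i$ is at most
\[
\frac{(a'r)^2}{\Omega^2e_i'}\bd_i\bd_i^T+\frac{d+1}{M^2}\boldsymbol\Pi
\preceq(\theta+o(1))\,r^2\tau_n^2\bD(\bp_i),
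\]
because $1/M\le r^2\tau_n^2$ and $M\to\infty$. The same argument applies to
$G_i'$, since $\bD(\bp_i)\preceq(1+o(1))\bD(\bp_i(\bb_n'))$. So both laws
satisfy (\ref{model}).

Write $G_i=(1-e_i')K_0+e_i'K_1$ and $G_i'=(1-e_i)K_0+e_iK_2$. The probability
measure
\begin{equation}\label{common}
\frac{(1-e_i)(1-e_i')K_0+(1-e_i)e_i'K_1+(1-e_i')e_iK_2}{1-e_ie_i'}
\end{equation}
dominates both $(1-e_i)G_i$ and $(1-e_i')G_i'$. Sampling $m$ units preserves
these inequalities, which proves the first assertion.

For the second, suppose $r>0$; if $r=0$, equality holds already. On the vectors
with zero sum, the deficit
$\boldsymbol\Gamma=r^2\tau_n^2\bD(\bp_i)-\Var[G_i]$ has eigenvalues between
$c\tau_n^2$ and $C\tau_n^2$. We mix into $G_i$, with weight $C_2\tau_n^2$, a law
with mean $\bp_i$ and variance
$\boldsymbol V=\Var[G_i]+\boldsymbol\Gamma/(C_2\tau_n^2)$. This removes the
deficit exactly.

Such a law exists if the constant $C_2$ is large. Indeed, every small
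nonnegative definite matrix on this subspace is the variance of a law with mean
$\bp_i$, supported on $2d$ points placed symmetrically along its eigenvectors.
Rounding changes that variance by $O(M^{-2})$. The convex set of possible
variances thus comes within $O(M^{-2})$ of every point in a ball of fixed radius
about $\boldsymbol V$. By the separating hyperplane theorem it contains
$\boldsymbol V$.

Treat $G_i'$ in the same way. The new laws have the same form as before, with
$e_i$ and $e_i'$ increased by $O(\tau_n^2)=o(\ep_n)$. For $a,a'>0$ their
averages remain below $a^2\ep_n$ and $a'^2\ep_n$, and (\ref{common}) applies
again.
\end{proof}

The second lemma says that one of the explanations is correct.

\begin{lemma}\label{lem:true}
Fix $(a,r)\in\cP$. Uniformly over $\bb\in\Theta$ and
$\cM_{\bb}(a^2\ep_n,r\tau_n)$, we have $\|\widetilde\bb-\bb\|=O_P(s_n)$, and
there is a random explanation $\cD$ such that
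\[
a_{\cD}\le a+O_P(\eta_n),\qquad r_{\cD}\le r+O_P(\eta_n),\qquad
\|\bb_{\cD}-\bb\|=o_P(s_n).
\]
\end{lemma}

\begin{proof}
We write $L=L_n$ and $\eta=\eta_n$. All the bounds below are uniform. For large
$n$ we have $L\in\mathcal L$, and Theorem \ref{th:basic} gives
$\ell_L(\bb,\widetilde\bb)=O_P(s_n)$. Since $s_n=o(L)$, (\ref{ident}) proves the
first assertion.

Let $\by_i^\circ$ be the clean proportions, and let $\mathcal O$ be the set of
replaced clusters, which is independent of the clean data. Define $\bZ_i$,
$\bW_i$ and $\bN_i$ by applying the map
$\bu\mapsto\bI(\bb)^{-1/2}(\bu^*\otimes\bx_i)$ to $\by_i-\bp_i(\bb)$,
$\bP_i-\bp_i(\bb)$ and $\by_i^\circ-\bP_i$, respectively. Then
$\bZ_i=\bW_i+\bN_i$ for $i\notin\mathcal O$, and
\[
\frac1n\sum_i\E[\bW_i\bW_i^T]\preceq r^2\tau_n^2\,\mathrm{Id},\qquad
\E\|\bN_i\|^2\le\frac Cm,\qquad
\max_i\|\widetilde\bZ_i-\bZ_i\|=O_P(s_n).
\]
We work on the event that this maximum is at most $\eta^2L$, whose probability
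tends to one. By (F1), for large $n$,
\begin{equation}\label{noise}
\Pr(\|\bN_i\|>\eta^2L)\le C\exp(-c\eta^4mL^2)\le\ep_n^4 .
\end{equation}
Put
\[
\mathcal X=\{i:\|\bW_i\|>L/\eta\ \text{ or }\ \|\bN_i\|>\eta^2L\},\qquad
\cD=\cT\cap(\mathcal O\cup\mathcal X).
\]

\emph{The bound on $a_{\cD}$.} Markov's inequality and (\ref{noise}) give
$\E|\mathcal X|=O(\eta^2n\ep_n)$. Also,
$|\mathcal O|\le a^2n\ep_n+O_P(\sqrt{n\ep_n})$. Hence
$a_{\cD}^2\le a^2+O_P(\eta^2)$.

\emph{The bound on $r_{\cD}$.} For $i\in\cT\setminus\cD$ we have
$\|\widetilde\bZ_i-\bW_i\|\le2\eta^2L$ and $\|\widetilde\bZ_i\|>\eta L$. For
large $n$ it follows that $\|\widetilde\bZ_i-\bW_i\|\le4\eta\|\bW_i\|$. The
matrix
\[
\boldsymbol\Gamma=\frac1{n\tau_n^2}\sum_i\bW_i\bW_i^T
\mathbf 1\{\|\bW_i\|\le L/\eta\}
\]
has mean at most $r^2\,\mathrm{Id}$. The variances of its entries add up to at
most $pr^2/(\eta^2n\ep_n)=o(\eta^4)$. By Minkowski's inequality,
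\[
r_{\cD}\le\|\boldsymbol\Gamma\|^{1/2}
+4\eta(\mathrm{tr}\,\boldsymbol\Gamma)^{1/2}\le r+O_P(\eta).
\]

\emph{The bound on $\bb_{\cD}$.} We have the decomposition
\[
\sum_{i\notin\cD}\bZ_i=\sum_{i\notin\mathcal O}(\bW_i+\bN_i)
-\sum_{i\in\mathcal X\setminus\mathcal O}(\bW_i+\bN_i)
+\sum_{i\in(\mathcal O\cup\mathcal X)\setminus\cT}\bZ_i .
\]
The first sum has mean zero and total variance $O(n(\tau_n^2+1/m))=o(n^2s_n^2)$.
The norm of the third is at most
$2\eta L|\mathcal O\cup\mathcal X|=O_P(\eta ns_n)$. The expected norm of the
second is at most
\[
\sum_i\Big(2\E\big[\|\bW_i\|\mathbf 1\{\|\bW_i\|>L/\eta\}\big]
+\E\big[(L/\eta+\|\bN_i\|)\mathbf 1\{\|\bN_i\|>\eta^2L\}\big]\Big).
\]
By (\ref{noise}) and the Cauchy--Schwarz inequality, this is
$n\,O(\eta\tau_n^2/L+L\ep_n^4/\eta+\ep_n^2/\sqrt m)=o(ns_n)$. Thus
$n^{-1}\sum_{i\notin\cD}\bZ_i=o_P(s_n)$. Finally,
\[
\bI(\widetilde\bb)(\bb_{\cD}-\widetilde\bb)
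=\bI(\bb)^{1/2}\frac1n\sum_{i\notin\cD}\bZ_i
+\frac1n\sum_{i\notin\cD}\{\bp_i^*(\bb)-\bp_i^*(\widetilde\bb)\}\otimes\bx_i .
\]
By Taylor's formula and $|\cD|=O_P(n\ep_n)$, the last term equals
$\bI(\widetilde\bb)(\bb-\widetilde\bb)+O_P(s_n^2+\ep_ns_n)$. Therefore
$\bb_{\cD}-\bb=o_P(s_n)$.
\end{proof}

The third lemma is deterministic. Its first part is the usual stability
estimate under a variance bound. Its second part is what removes Jung's factor.
Put $\bmu_{\cD}=\bI(\widetilde\bb)^{1/2}(\bb_{\cD}-\widetilde\bb)/s_n$.

\begin{lemma}\label{lem:geom}
\begin{description}
\item[a)] Any two explanations satisfy
$\|\bmu_{\cD}-\bmu_{\cD'}\|\le a_{\cD}r_{\cD'}+a_{\cD'}r_{\cD}$.
\item[b)] Every probability distribution on the explanations satisfies
$\E\|\bmu_{\cD}-\E\bmu_{\cD}\|^2\le\E[a_{\cD}^2]\,\E[r_{\cD}^2]$.
\end{description}
\end{lemma}

\begin{proof}
a) We have
$ns_n(\bmu_{\cD}-\bmu_{\cD'})=\sum_{\cD'\setminus\cD}\widetilde\bZ_i
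-\sum_{\cD\setminus\cD'}\widetilde\bZ_i$. For a unit vector $\bu$,
\[
\Big|\sum_{\cD'\setminus\cD}\bu^T\widetilde\bZ_i\Big|
\le|\cD'|^{1/2}\Big\{\sum_{\cT\setminus\cD}(\bu^T\widetilde\bZ_i)^2\Big\}^{1/2}
\le ns_n\,a_{\cD'}r_{\cD}.
\]
The other sum is bounded symmetrically.

b) Let $\chi_i=\mathbf 1\{i\notin\cD\}$ and $\bar\chi_i=\E\chi_i$. The following
sums run over the $i\in\cT$ with $\bar\chi_i>0$. For every unit vector $\bu$,
\[
s_n^2\{\bu^T(\bmu_{\cD}-\E\bmu_{\cD})\}^2
\le\Big\{\frac1n\sum\frac{(\chi_i-\bar\chi_i)^2}{\bar\chi_i}\Big\}
\Big\{\frac1n\sum\bar\chi_i(\bu^T\widetilde\bZ_i)^2\Big\}.
\]
The second factor is at most $\tau_n^2\E[r_{\cD}^2]$, whatever $\bu$ is. The
first factor has expectation $n^{-1}\sum(1-\bar\chi_i)\le\ep_n\E[a_{\cD}^2]$.
Maximize over $\bu$ and then take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scalar}]
For necessity we may assume $\Omega=ar'+a'r>0$. Apply Lemma \ref{lem:same} to
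$\bb_n=\boldsymbol 0$ and
$\bb_n'=\theta\Omega s_n\bI(\boldsymbol 0)^{-1}\bv/\sigma_{\bv}(\boldsymbol 0)$,
where $0<\theta<1$. The two values of the contrast differ by
$\theta\Omega s_n\sigma_{\bv}(\boldsymbol 0)$. Under the common distribution
both error bounds hold with probability tending to one. Hence
$b(a,r)+b(a',r')\ge\theta\Omega$, and we let $\theta\to1$.

Now assume (\ref{dual}). Let $\cD$ and $\cD'$ be compatible with $(a,r)$ and
$(a',r')$. By Lemma \ref{lem:geom}a), for large $n$,
\begin{equation}\label{meet}
\|\bmu_{\cD}-\bmu_{\cD'}\|\le ar'+a'r+6\eta_n^{5/12}
\le b(a,r)+b(a',r')+\eta_n^{1/10}.
\end{equation}
Since $|\bv^T\bu|\le\sigma_{\bv}(\widetilde\bb)\|\bu\|_{\widetilde\bb}$, the
compact intervals in Definition \ref{def:bal} meet in pairs. They therefore have
a common point $T_n$.

Let $(a,r)$ be the true pair, with $b(a,r)<\infty$. With probability tending to
one, the explanation of Lemma \ref{lem:true} is compatible with it. On that
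event
\[
|T_n-\bv^T\bb|\le\{b(a,r)+\eta_n^{1/10}\}s_n\sigma_{\bv}(\widetilde\bb)
+o_P(s_n),
\]
and $\sigma_{\bv}(\widetilde\bb)/\sigma_{\bv}(\bb)\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:vector}]
As in the last paragraph, Lemma \ref{lem:true} shows that a balanced estimator
of $\bb$ attains $b$ if it exists. For its existence we use the criterion found
in proofs of Kirszbraun's extension theorem. A family of closed Euclidean balls,
with centres $\bmu$ and radii $\varrho$, has a common point if
\begin{equation}\label{kirs}
\E\|\bmu-\E\bmu\|^2\le\E[\varrho^2]
\end{equation}
for every finitely supported distribution on the family. To see this, it is
enough by compactness to consider finitely many balls. A minimizer $\bz$ of
$\max(\|\bz-\bmu\|^2-\varrho^2)$ is a convex combination of the centres at which
the maximum is reached. With these weights, the minimum equals
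$\E\|\bmu-\E\bmu\|^2-\E[\varrho^2]$, which is not positive.

b) Take a finitely supported distribution on the compatible triples
$(\cD,a,r)$. By Lemma \ref{lem:geom}b) and (\ref{quad}), for large $n$,
\begin{align*}
\E\|\bmu_{\cD}-\E\bmu_{\cD}\|^2
&\le\E[(a+\eta_n^{1/2})^2]\,\E[(r+\eta_n^{1/2})^2]\\
&\le\E[a^2]\,\E[r^2]+15\eta_n^{1/4}
\le\E\big[\{b(a,r)+\eta_n^{1/10}\}^2\big].
\end{align*}
This is (\ref{kirs}) for the balls of Definition \ref{def:bal}.

a) Necessity follows from Theorem \ref{th:scalar}, applied to
$\bv^T\widehat\bb_n$. Now assume (\ref{dual}), and take two independent triples
from a distribution as above. By (\ref{meet}),
\[
\E\|\bmu_{\cD}-\E\bmu_{\cD}\|^2=\tfrac12\E\|\bmu_{\cD}-\bmu_{\cD'}\|^2
\le\E\big[\{\sqrt2\,b(a,r)+\eta_n^{1/10}\}^2\big].
\]
So a balanced estimator exists for $\sqrt2\,b$.

c) For $b=ar$, condition (\ref{dual}) reads $(a-a')(r-r')\ge0$, so $\cP$ must be
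a chain. Conversely, for two independent pairs from any distribution on a chain,
\[
\E[a^2r^2]-\E[a^2]\,\E[r^2]=\tfrac12\E[(a^2-a'^2)(r^2-r'^2)]\ge0 ,
\]
and b) applies. A single pair is a chain, and the diagonal case of (\ref{dual})
gives $b\ge ar$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:self}}

\begin{proof}
Condition (\ref{dual}) says that $b\ge b^\dagger$. If $b=b^\dagger$ and
$b_1\le b$ is attainable, then $b_1\ge b_1^\dagger\ge b^\dagger=b$, so $b$ is
minimal.

Conversely, let $b$ be attainable with $b(a,r)>b^\dagger(a,r)$ at some pair.
Since $b^\dagger(a,r)\ge2ar-b(a,r)$, we have $b(a,r)>ar$. Lowering this one
value to $\max\{b^\dagger(a,r),ar\}$ preserves (\ref{dual}), so $b$ is not
minimal.
\end{proof}

\subsection*{Proof of Remark \ref{rem:counter}}

\begin{proof}
The function satisfies (\ref{dual}). Let $\bp$ be the uniform probability
vector. Take vectors $\bu_1,\bu_2$ with zero sum that are orthonormal for the
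inner product $\sum_ju_ju'_j/\pi_j$, and fix $0<\theta<1$. In every cluster, let
$\bP_i$ equal each of $\bp\pm\theta L_n\bu_1$ with probability $\ep_n$, equal
$\bp+\theta L_n\bu_2/\sqrt2$ with probability $2\ep_n$, and equal $\bp$
otherwise.

If all three displaced points are regarded as contamination, this distribution
belongs to the model of $(2,0)$, with mean $\bp$. If only one of the first two
is so regarded, then for large $n$ it belongs to the model of $(1,1)$, with mean
$\bp+\theta s_n(\pm\bu_1+\sqrt2\,\bu_2)/(1-\ep_n)$.

These three means correspond to parameters with zero slopes. In the information
norm divided by $s_n$, their mutual distances converge to those of the points
$(0,0)$ and $\theta(\pm1,\sqrt2)$. For $\theta=1$, the unit balls about the last
two points meet only at $(0,\sqrt2)$, which is outside the unit ball about the
first. By compactness, the three balls of radius $1+\zeta$ have no common point
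when $\zeta$ is small and $\theta$ is close to one. So $b=1$ is not attainable.
\end{proof}

\subsection*{Proof of Theorem \ref{th:test}}

\begin{proof}
a) With probability at least $1-\alpha$, the set $\mathcal C(\ep,\tau)$ contains
$\bb$ and, by (\ref{diam}), lies within distance $CR(\ep,\tau)$ of it.

b) By Theorem \ref{th:vector}, $\|\widehat\bb_n-\bb\|_{\bb}\le(1+o_P(1))s_n$.
The information norms at $\widehat\bb_n$ and at $\bb$ agree up to a factor
$1+o_P(1)$. The triangle inequality then gives the assertions on size and power.

For the converse, take a null point in the interior of $\Theta$. Move it by
$(2-\zeta/2)s_n$, in the information norm, orthogonally to the null set. For
large $n$ the new point has $w\ge(2-\zeta)s_n$. By Lemma \ref{lem:same} with
$a=r=a'=r'=1$, the models of the two points have a distribution in common.
\end{proof}

\end{document}
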